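# On the Consistency of Fractile Regression: A Proof by Drawing One Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fractile regression makes regression functions from different populations comparable by standardizing their covariates. Sen and Chaudhuri proved that a weighted sum of the responses estimates the fractile regression function consistently. Their setting is an invertible standardization that is estimated uniformly consistently, a bounded continuous regression function, a bounded conditional variance, and signed weights satisfying four conditions of Stone's type. We give a shorter proof under the same assumptions. After adding one dummy observation, we draw an observation at random with probability proportional to its absolute weight. One inequality then bounds the mean squared error by the expectation of a bounded random variable that tends to zero in probability. A draw with squared weights gives their asymptotic normality theorem, for i.i.d. errors of finite variance and negligible weights, without the Lindeberg–Feller theorem.

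KEY WORDS: Bounded convergence, consistency and asymptotic normality, fractile regression, random index, signed weights.

## 1 Introduction

Two populations are often better compared at equal fractiles of a covariate than at equal values of it [see Mahalanobis (1960)]. The fractiles are unknown, so a smoother has to work with estimated ones, and its consistency needs a proof. Two examples with a real covariate $X$ suggest how to find one. In both, $F$ is the continuous distribution function of $X$, $F_n$ is its empirical version, and the target is $m(t)=E\{Y\mid F(X)=t\}$.

**Example 1:** Average the responses of those individuals for whom $F_n(X_i)$ is within $h_n$ of $t$. Given the covariates, the mean of this estimate is the expected value of $m$ at the true fractile of one individual picked at random from the group. If $h_n\to0$, that fractile tends to $t$. So the bias vanishes when $m$ is bounded and continuous.

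**Example 2:** Use instead the weights $(nh_n)^{-1}K\{(t-F_n(X_i))/h_n\}$, where $K$ is a kernel of higher order. Some weights are now negative, and their sum need not be one. They are no longer the probabilities of picking anybody.

In this paper we show that the reasoning of Example 1 nevertheless covers Example 2. It proves the whole consistency theorem of Sen and Chaudhuri (n.d., Theorem 4.2), whose report we call SC. A dummy observation makes the weights sum to one, and the Cauchy–Schwarz inequality removes their signs.

The conditions on the weights descend from Stone (1977). The usual proofs of such results divide the bias into sums over nearby and distant observations, with a further term when the weights do not sum to one. This is the route taken in SC; see also Györfi et al. (2002, Chapter 4), and Müller (1987) for general weights in fixed designs. Our proof does not divide the bias. Sen and Chaudhuri (2012) is a later journal account of the method. We have not compared its proofs with ours, and our theorem numbers follow SC.

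The ingredients of our argument are classical. Reading a weighted sum as an expectation at a random point goes back to Bernstein (1912) [see also Feller (1971, Section VII.1)]. In regression, the closest earlier viewpoint known to us is that of Owen (1987), who treats the weights as a signed measure. The normality theorem is a conditional form of the central limit theorem of Hájek and Šidák (1967) [see Borisov and Linke (2025) for random coefficients]. We prove it by Lévy's method of characteristic functions.

Section 2 defines the fractile regression function, and Section 3 the estimate. Section 4 states the theorems and compares the proofs. Section 5 returns to the two examples. Section 6 shows that the invertibility convention of SC cannot simply be omitted. The proofs are in Section 7, the Appendix.

## 2 The fractile regression function

Let $(\mathbf X,Y)$ be a random vector in $\mathbb R^d\times\mathbb R$, and let $\mathbf H$ be a measurable transformation with $\mathbf H(\mathbf X)\in E\subset\mathbb R^d$ almost surely. For $\mathbf u\in E$, put

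$$m(\mathbf u)=E\{Y\mid \mathbf H(\mathbf X)=\mathbf u\},\qquad v(\mathbf u)=\operatorname{Var}\{Y\mid \mathbf H(\mathbf X)=\mathbf u\}.$$

We call $m$ the *fractile regression function*. SC take $\mathbf H$ to be a multivariate distribution transform. Their two choices are the vector of successive conditional distribution functions [see Rosenblatt (1952)] and the geometric distribution function [see Chaudhuri (1996) and Koltchinskii (1997)].

The transforms in SC are invertible, so that $\mathbf X$ is almost surely a measurable function of $\mathbf H(\mathbf X)$. Conditioning on one is then the same as conditioning on the other, and

$$E(Y\mid\mathbf X)=m(\mathbf H(\mathbf X)),\qquad \operatorname{Var}(Y\mid\mathbf X)=v(\mathbf H(\mathbf X))\quad\text{a.s.}\tag{1}$$

SC use (1) in their proof without listing it in their theorem. We list it explicitly, and it is all that we need from invertibility.

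## 3 Estimation by general weights

Let $(\mathbf X_i,Y_i)$, $i\ge1$, be independent copies of $(\mathbf X,Y)$, and write $\mathcal X_n=(\mathbf X_1,\dots,\mathbf X_n)$. Let $\mathbf H_n$ be an estimate of $\mathbf H$ and let $W_{n,i}(\mathbf t)$ be real weights, all computed from $\mathcal X_n$. The estimate of $m(\mathbf t)$ and its conditional mean squared error are

$$\widehat m_n(\mathbf t)=\sum_{i=1}^nW_{n,i}(\mathbf t)Y_i,\qquad \Delta_n=E\big[\{\widehat m_n(\mathbf t)-m(\mathbf t)\}^2\mid\mathcal X_n\big].$$

We fix $\mathbf t\in E$ and abbreviate $W_{n,i}(\mathbf t)$ to $W_i$. The four conditions of SC are as follows.

- **(W1)** $\sum_{i=1}^nW_i^2\xrightarrow{P}0$.
- **(W2)** $\sum_{i=1}^nW_i\xrightarrow{P}1$.
- **(W3)** For some sequence $\delta_n\to0$, $\ \sum_{i=1}^n|W_i|\,\mathbf 1\{\|\mathbf H_n(\mathbf X_i)-\mathbf t\|>\delta_n\}\xrightarrow{P}0$.
- **(W4)** For some constant $D\ge1$ and every $n$, $\ \sum_{i=1}^n|W_i|\le D$ almost surely.

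## 4 Asymptotic properties of the estimate

The first theorem describes the fluctuation of the estimate about its conditional mean.

**Theorem 4.1** *Let $Y_i=g(\mathbf X_i)+e_i$, where the errors $e_i$ are i.i.d. with mean $0$ and finite variance $\sigma^2$, and are independent of the covariates. Put $s_n^2=\sigma^2\sum_{i=1}^nW_i^2$, and assume that $s_n^2/\max_{i\le n}W_i^2\to\infty$ almost surely. Then, conditionally on almost every sequence of covariates,*

$$\frac{\widehat m_n(\mathbf t)-E\{\widehat m_n(\mathbf t)\mid\mathcal X_n\}}{s_n}\xrightarrow{d}N(0,1).$$

The second is the main theorem.

**Theorem 4.2** *Let $\mathbf H$ be invertible or, more generally, satisfy (1). Assume that $|m|\le M$ and $v\le K_0$ on $E$, that $m$ is continuous at $\mathbf t$, and that*

$$B_n=\sup_{\mathbf x}\|\mathbf H_n(\mathbf x)-\mathbf H(\mathbf x)\|\xrightarrow{P}0.$$

*If (W1)–(W4) hold, then*

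$$E\{\widehat m_n(\mathbf t)-m(\mathbf t)\}^2\longrightarrow0.$$

*In particular, $\Delta_n\xrightarrow{P}0$ and $\widehat m_n(\mathbf t)\xrightarrow{P}m(\mathbf t)$.*

The last two statements are the conclusions of SC. Since $\Delta_n$ is bounded under these hypotheses, convergence in mean square is equivalent to the first of them. It is the more convenient statement to prove, because both follow from it by Markov's inequality.

The theorem is elementary, and the simplification lies in the treatment of the bias. The proof in SC estimates three sums separately, sharing two tolerances $\epsilon$ and $\eta$ between two of them. It then passes from conditional to unconditional convergence by a further argument. The most economical version of that route known to us still needs three estimates: one for the total weight, one for the distant observations, and one for the nearby observations through a modulus of continuity.

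Here the single inequality (2) below replaces all three. Conditions (W2) and (W3) together say just that one randomly drawn observation is very likely to be genuine and close to $\mathbf t$. We retain from SC the usual variance formula and the triangle inequality that passes from $\mathbf H_n$ to $\mathbf H$.

## 5 The theorems in the examples

Take $t\in(0,1)$, $h_n\to0$ and $nh_n\to\infty$. Condition (1) holds because $F^{-1}(F(X))=X$ almost surely, and $B_n\to0$ by the Glivenko–Cantelli theorem. The values $F_n(X_i)$ are almost surely a permutation of $1/n,2/n,\dots,1$.

**Example 1:** The group has $N_n\sim2nh_n$ members, each of weight $1/N_n$. Hence (W1)–(W4) hold with $\delta_n=h_n$ and $D=1$.

**Example 2:** Let $K$ be continuous and supported in $[-1,1]$, with integral one. Riemann sums give

$$\sum W_i\to1,\qquad \sum|W_i|\to\int|K|,\qquad nh_n\sum W_i^2\to\int K^2.$$

The sum in (W3) is zero for $\delta_n=h_n$, so (W1)–(W4) hold again.

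In both examples, $\sum W_i^2/\max W_i^2$ is of order $nh_n$. Thus each theorem applies whenever its assumptions on the responses are met.

## 6 A further example

Theorem 4.2 is false if (1) is omitted. Let $X$ and $e$ be independent standard normal variables, and put $Y=\sin X+e$ and $H(x)=|x|$. By symmetry, $m\equiv0$ and $v(u)=1+\sin^2u\le2$. Take $t=\pi/2$, $h_n=n^{-1/2}$ and

$$H_n(x)=|x|+3h_n\mathbf 1\{|x+t|\le h_n\}.$$

Then $B_n=3h_n\to0$, and $|H_n(x)-t|\le h_n$ holds exactly when $|x-t|\le h_n$.

Give equal weights, summing to one, to the observations in this window, and use zero weights if it is empty. The number of these observations is binomial with mean of order $\sqrt n$, so (W1)–(W4) hold with $\delta_n=h_n$. The same weights also satisfy the hypotheses of Theorem 4.2 when both $H$ and $H_n$ are replaced by the identity. Therefore $\widehat m_n(t)\xrightarrow{P}\sin t=1$, whereas $m(t)=0$.

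## 7 Appendix

**Proof of Theorem 4.1** Condition on a sequence of covariates for which the assumption on the weights holds. For large $n$ we have $s_n>0$, and the statistic equals $\sum_ja_je_j$, where $a_j=W_j/s_n$ and $\max_j|a_j|\to0$. The numbers $\sigma^2a_j^2$ sum to one. Draw an index $J$ with these probabilities.

The characteristic function of $e_1$ satisfies $\varphi(z)=1-\sigma^2z^2/2+o(z^2)$. Taking the principal logarithm near $z=0$, we may write $\varphi(z)=\exp\{-\sigma^2z^2q(z)/2\}$, where $q(z)\to q(0)=1$ as $z\to0$. For fixed real $u$ and large $n$, the characteristic function of the statistic at $u$ is therefore

$$\prod_{j=1}^n\varphi(ua_j)=\exp\Big\{-\frac{u^2}{2}\,E\,q(ua_J)\Big\}.$$

Since $|a_J|\le\max_j|a_j|\to0$, this tends to $e^{-u^2/2}$. Lévy's continuity theorem, by which pointwise convergence to a characteristic function implies convergence in distribution, finishes the proof. □

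The next proof uses bounded convergence in the following form: if $|Z_n|\le C$ and $Z_n\xrightarrow{P}0$, then $E|Z_n|\to0$. This is immediate from $E|Z_n|\le\epsilon+C\,P(|Z_n|>\epsilon)$.

**Proof of Theorem 4.2** Add a dummy response $Y_0=0$ with weight $W_0=1-\sum_{i=1}^nW_i$. The weights now sum to one, so

$$\widehat m_n(\mathbf t)-m(\mathbf t)=\sum_{i=0}^nW_i\{Y_i-m(\mathbf t)\}\qquad\text{and}\qquad L=\sum_{i=0}^n|W_i|\ge1.$$

Using independent auxiliary randomness, draw $I\in\{0,\dots,n\}$ with $P(I=i\mid\mathcal X_n)=|W_i|/L$. Put $b_i=E(Y_i\mid\mathcal X_n)-m(\mathbf t)$. Given $\mathcal X_n$, the responses are independent, and by (1) they have variances at most $K_0$ and $|b_i|\le2M$. By the Cauchy–Schwarz inequality,

$$\Delta_n\le K_0\sum_{i=1}^nW_i^2+\Big(\sum_{i=0}^nW_ib_i\Big)^2\le K_0\sum_{i=1}^nW_i^2+L^2E(b_I^2\mid\mathcal X_n).\tag{2}$$

Let $A_n$ be the event that $I\ne0$ and $\|\mathbf H_n(\mathbf X_I)-\mathbf t\|\le\delta_n$. Since $L\ge1$, the conditional probability $P(A_n^c\mid\mathcal X_n)$ is at most $|W_0|$ plus the sum in (W3). It tends to zero in probability by (W2) and (W3), so $P(A_n)\to1$ by bounded convergence. On $A_n$,

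$$b_I=m(\mathbf H(\mathbf X_I))-m(\mathbf t)\qquad\text{and}\qquad\|\mathbf H(\mathbf X_I)-\mathbf t\|\le\delta_n+B_n.$$

As $\delta_n+B_n\xrightarrow{P}0$ and $m$ is continuous at $\mathbf t$, it follows that $b_I\xrightarrow{P}0$.

By (W4), $L\le2D+1$ and $\sum_{i=1}^nW_i^2\le D^2$. Taking expectations in (2) gives

$$E\{\widehat m_n(\mathbf t)-m(\mathbf t)\}^2=E\Delta_n\le E\Big[K_0\sum_{i=1}^nW_i^2+(2D+1)^2b_I^2\Big].$$

The variable in brackets is bounded by a constant, and it tends to zero in probability by (W1) and the preceding paragraph. Its expectation therefore tends to zero. Markov's inequality gives the other two assertions. □

**Remark** Neither (2) nor the proof that $b_I\xrightarrow{P}0$ used (W4). Suppose that (W4) is weakened to $\sum_{i=1}^n|W_i|=O_P(1)$. We still have $Eb_I^2\to0$ and $L=O_P(1)$, so (2) gives $\Delta_n\xrightarrow{P}0$. Consequently

$$P(|\widehat m_n(\mathbf t)-m(\mathbf t)|>\epsilon)\le E\min(1,\Delta_n/\epsilon^2)\to0.$$

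Both conclusions of SC thus hold under this weaker condition.
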